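# Multi-Play Bandits with Scarce Shareable Arm Capacities: What One Slot of Waiting Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-play bandits with scarce shareable capacities, arm $k$ serves at most $m_k$ plays per slot. A served play earns $\mu_k$, an assigned play costs $c$, and only each arm's aggregate reward is observed, with noise level $\sigma$. The known lower bounds concern a model that drops excess plays at once. We determine how far these limits move when plays may wait, free of charge, in an unobserved first-in-first-out queue. Our lower bounds assume Gaussian noise and allow unlimited waiting. The three results below are attained with one slot of waiting.

1) *Sample complexity:* the fixed budget needed to identify a capacity falls from order $\frac{\sigma^2}{\mu_k^2}\log\delta^{-1}$ to $\Theta\big(1+\frac{\sigma^2}{m_k\mu_k^2}\log\delta^{-1}+\frac{\sigma}{\mu_k}\sqrt{\log\delta^{-1}}\big)$.

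2) *Instance-dependent regret:* for a known horizon $T$, the optimal coefficient of $\log T$ is exactly $\sum_{k:m_k\ge2}\frac{2\sigma^2(\mu_k-c)}{m_k\mu_k^2}$.

3) *Minimax regret:* take $K$ arms with known ranges $m_k\in[\ell,2\ell]$ and $m_k\mu_k\in[v,2v]$, where $v\le\sigma$, $c=v/(4\ell)$, and at least $2K\ell$ plays are available. The minimax regret is $\Theta\big(\frac{K\sigma^2}{v}\log(1+\frac{v^2T}{\sigma^2})\big)$, uniformly in $\ell$. Without waiting it is $\Omega(K\sigma\sqrt T)$ whenever $\sigma^2/v^2\le T\le\ell^2\sigma^2/v^2$.

## 1 Introduction

In a multi-play bandit with shareable arms (Wang et al., 2022), a learner repeatedly divides $N$ plays among $K$ arms of unknown capacity. The manuscript *Multi-Play Multi-Armed Bandits with Scarce Shareable Arm Capacities* (Anonymous, n.d.) studies the case $N\ge\sum_km_k$ with reward

$$R_k(a_k)=\min\{a_k,m_k\}\mu_k+\epsilon_k.\tag{1}$$

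It gives three lower bounds:

$$\text{sample complexity: }\Omega\Big(\frac{\sigma^2}{\mu_k^2}\log\delta^{-1}\Big),\qquad\text{regret: }\Omega\Big(\sum_k\frac{c\sigma^2}{\mu_k^2}\log T\Big)\text{ and }\Omega(\sigma\sqrt{KT}).\tag{2}$$

It matches the first, and concludes that the difficulty of learning a capacity does not depend on its size.

We ask how much of this conclusion is due to the rule, implicit in (1), that an excess play disappears immediately. Suppose that it may wait for the next slot. We keep the feedback, the noise, the costs and the optimal utility unchanged.

Send $m+1$ plays per slot to an arm of capacity $m$. After $m$ slots, $m$ plays are waiting, and none has been delayed by more than one slot. Now send nothing. The arm still returns a mean reward of $m\mu$, whereas an arm of capacity $m+1$ would return zero. The queue has added up $m$ signals of size $\mu$ before the noise is applied, which multiplies the information per slot by about $m$. We show that no schedule of loads and timeouts gains more than this order.

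**Applications.** In inference serving and edge computing, a request normally carries a timeout and waits at a server whose queue the client cannot see. Model (1) is the case of timeout zero.

### 1.1 Main Results and Contributions

Let $W$ be the longest permitted wait. The lower bounds use Gaussian noise, and the upper bounds allow sub-Gaussian noise.

**Sample complexity.** For every $W\ge1$, the best error exponent after $T$ slots has order $\mu_k^2T\min\{T,m_k\}/\sigma^2$ (Theorems 1 and 2). At a fixed $\mu_k$, larger capacities are thus easier to learn, up to a quadratic speed-up.

**Regret lower bounds.** A pathwise comparison of two queues gives minimax and instance-dependent bounds for every $W$ (Theorems 3 and 4). If rewards and costs may shrink with $T$ and $N\ge2K$, the minimax regret is at least $K\sigma\sqrt T/20$. This strengthens the last bound in (2) by a factor $\sqrt K$, and waiting cannot remove it.

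**Data efficient exploration.** With one slot of waiting and a known horizon, we attain the instance-dependent bound with its exact constant, even when there is no spare play (Theorem 5).

When capacities and full-load rewards each lie in a common known range of ratio two, we obtain logarithmic regret uniformly in the size of the capacities (Theorem 6). No such guarantee is possible in model (1). For this class, with unlimited waiting, enough plays and the cost used in the abstract, we also find the exact minimax constant as the capacities grow (Theorem 7). It can be twice the largest instance-dependent constant.

## 2 Related Work

Multi-play bandits go back to Anantharam et al. (1987). Wang et al. (2022) introduced unknown shareable capacities with multiplicative noise. The closest work is Anonymous (n.d.), whose setting is our case $W=0$. Li et al. (2025) treat the same scarce setting, and Xie et al. (2026) study prioritized plays with observed random capacities. To our knowledge, no paper in this line carries excess plays over to later slots.

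Queueing bandits (Krishnasamy et al., 2016) learn random service rates from observed service outcomes. Stahlbuhk et al. (2021) show that empty periods give free exploration in that setting. Palma Foster and Tardos (2026) study the throughput of learners facing single-packet buffers. In our problem service is deterministic and hidden, and the queue amplifies the signal.

Several of our tools have earlier sources.

- Building a queue to measure a rate is standard in bandwidth estimation, where delays are observed (Jain and Dovrolis, 2002). An overload followed by a compensating underload is used in BBR (Cardwell et al., 2016).
- Algorithm 1 starts from the ratio estimator of Wang et al. (2022), with the large underloads of Anonymous (n.d.). Its refinement schedule follows quantum phase estimation (Higgins et al., 2009).
- Algorithm 2 follows the guess-and-verify scheme of Karnin (2016).
- Algorithm 3 adapts zooming quantizers (Brockett and Liberzon, 2000) and search with backtracking (Feige et al., 1994).
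- Algorithm 4 uses the CUSUM rule of Page (1954). The two logarithms in Theorem 7 parallel the message and confirmation terms of Burnashev (1976).

## 3 Model & Problem Formulation

Arm $k\in[K]$ has an unknown capacity $m_k\in\mathbb N_+$ and an unknown per-unit mean $\mu_k>c>0$. Its *full-load reward* is $v_k=m_k\mu_k$. The learner knows $K,N,c,\sigma$ and knows that $\sum_km_k\le N$.

Fix $W\in\{0,1,\dots,\infty\}$. In slot $t$ the learner chooses integer loads $a_{k,t}\ge0$ with $\sum_ka_{k,t}\le N$, and timeouts $d_{k,t}\in\{0,\dots,W\}$. Arms serve plays in order of arrival. A play sent in slot $t$ is dropped unless it is served by slot $t+d_{k,t}$.

A play that will be dropped uses no service, so we may discard it on arrival. Omitting the index $k$, the backlog $q_t$ and the number $s_t$ of served plays satisfy $q_0=0$ and

$$p_t=\max\big\{q_{t-1},\min\{q_{t-1}+a_t,(d_t+1)m\}\big\},\qquad s_t=\min\{p_t,m\},\qquad q_t=p_t-s_t.\tag{3}$$

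For each arm and slot, the learner observes only

$$R_{k,t}=\mu_ks_{k,t}+\epsilon_{k,t}.$$

The noises are independent, centered and $\sigma$-sub-Gaussian. **In all lower bounds they are $\mathcal N(0,\sigma^2)$.** The case $W=0$ is exactly (1). An algorithm for one value of $W$ is also an algorithm for every larger value.

The regret is $\mathrm{Reg}(T)=\sum_k\mathrm{Reg}_k$, where

$$\begin{aligned}\mathrm{Reg}_k&=T(\mu_k-c)m_k-\mathbb E\sum_{t\le T}(R_{k,t}-ca_{k,t})\\&=\mathbb E\Big[(\mu_k-c)\sum_{t\le T}(m_k-s_{k,t})+c\sum_{t\le T}(a_{k,t}-s_{k,t})\Big].\end{aligned}\tag{4}$$

Both sums in the last line are nonnegative, and both vanish when $a_{k,t}\equiv m_k$. The benchmark is therefore the best policy for every $W$, and its value does not depend on $W$.

For minimax statements, let $\mathcal C(\ell,v)$ be the class of instances with $\ell\le m_k\le2\ell$ and $v\le v_k\le2v$ for all $k$. The integer $\ell\ge1$ and the number $v>0$ are known to the learner.

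## 4 Sample Complexity of Estimating Arm Capacity

This section concerns one arm $(m,\mu)$ with $m\le N$. Costs play no role.

### 4.1 Sample Complexity Lower Bound

Call $u_t=s_t/m$ the *utilization* of the arm.

**Lemma 1.** *Feed the same loads and timeouts to arms of capacities $m<m'$, with utilizations $u_t$ and $u'_t$. Then*

$$u'_t\le u_t\le1\quad\text{for all }t,\qquad\sum_{t\le T}(u_t-u'_t)\le T\Big(\frac{m'}m-1\Big).$$

*If all timeouts are zero, then also $u_t-u_t'\le1-m/m'$.*

**Theorem 1.** *Let $W$ be arbitrary and $m<N$. On at least one of the arms $(m,\mu)$ and $(m+1,\frac{m}{m+1}\mu)$, any algorithm using $T$ slots returns a wrong capacity with probability at least*

$$\frac14\exp\Big(-\frac{\mu^2T\min\{T,m\}}{2\sigma^2}\Big).$$

**Remark.** By Lemma 1, the mean rewards of these two arms differ by at most $\mu T$ in total. Waiting can only concentrate this difference in fewer slots, each holding at most $m\mu$.

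### 4.2 Sample Efficient Algorithm

**Definition 1.** A *probe* $(x,n)$, with real $x\ge0$ and integer $n\ge1$, starts from an empty queue. It sends the loads $\lfloor tx\rfloor-\lfloor(t-1)x\rfloor$ for $t=1,\dots,n$, followed by one load $0$. All timeouts are $1$. Its *head* is its first reward, and its *tail* is its last.

**Lemma 2.** *A probe leaves the queue empty. Its tail has mean $\mu\min\{m,(\lfloor nx\rfloor-nm)_+\}$. For integer $x$, its head has mean $\mu\min\{x,m\}$. Its $n+1$ loads satisfy $\sum_t|a_t-m|\le n|x-m|+1+m$.*

Let $\mathrm{Head}(x,r)$ be the average head of $r$ new probes $(x,1)$. In Algorithm 1, each $x$ is clipped to $[1,N]$, and a ratio with zero denominator is set to $1$.

**Algorithm 1** `QueueInfCap`$(n)$, where $n$ is a power of two

1. Set $\hat v=\mathrm{Head}(N,n)$.
2. For $x=1,2,4,\dots$, compute $y_x=\mathrm{Head}(x,n/x)$. Stop once $y_x\ge\hat v/4$ or $2x>\min\{n,N\}$. Let $b$ be the last $x$, and set $\hat\mu=y_b/b$.
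3. Set $x=\lceil\hat v/(2\hat\mu)\rceil$ and $\hat m=x\hat v/\mathrm{Head}(x,n)$.
4. For $\Delta=b,b/2,\dots,2$ (no iterations if $b=1$):
   - Set $x=\lfloor\hat m+\Delta/2\rfloor$.
   - Let $y$ be the average tail of $(n/b)\log_2\Delta$ probes $(x,b/\Delta)$.
   - Set $\hat m=x-y\Delta/(\hat\mu b)$.
5. Return the integer nearest to $\hat m$.

**Theorem 2.** *For $W\ge1$, Algorithm 1 uses at most $12n$ slots and errs with probability at most*

$$12\exp\Big(-\frac{\mu^2n\min\{n,m\}}{20000\,\sigma^2}\Big).$$

**Remark.** The algorithm does not use $\mu$ or $\sigma$. For $\delta\le1/8$, it reaches error $\delta$ with a budget of order

$$1+\frac{\sigma^2}{m\mu^2}\log\delta^{-1}+\frac\sigma\mu\sqrt{\log\delta^{-1}}.$$

By Theorem 1, this order is necessary even with unlimited waiting and only two candidate arms.

## 5 Regret Lower Bounds and Sample Efficient Algorithms

### 5.1 Regret Lower Bounds

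**Theorem 3.** *Let $c=v/(4\ell)$ and $N\ge2K\ell$. The worst-case regret of any algorithm on $\mathcal C(\ell,v)$ is at least*

1. $\dfrac{K\sigma^2}{4v}\log\Big(1+\dfrac{v^2T}{16\sigma^2}\Big)$, *for every $W$ and $T$;*
2. $K\sigma\sqrt T/140$, *if $W=0$ and $\sigma^2/v^2\le T\le\ell^2\sigma^2/v^2$.*

**Remark.** Taking $v=8\sigma/\sqrt T$ in part 1 gives $K\sigma\sqrt T/20$ for every $W$. In those instances a whole arm is worth only $O(\sigma/\sqrt T)$ per slot. Part 2 shows that without waiting, $\sqrt T$ regret also occurs for arms of constant value and large capacity.

An algorithm, which may depend on $T$, is *consistent* if $\mathrm{Reg}(T)=o(T^p)$ for every instance and every $p>0$.

**Theorem 4.** *For every $W$, every consistent algorithm and every instance,*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge C^*:=\sum_{k:\,m_k\ge2}\frac{2\sigma^2(\mu_k-c)}{m_k\mu_k^2}.$$

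*If $W=0$, the bound holds with the $k$-th term multiplied by $m_k$.*

**Remark.** To rule out a smaller capacity with the same full-load reward, the learner must let the arm go partly idle. The information in a slot is at most quadratic in the idle fraction, while the cost is linear. A completely idle slot is therefore the cheapest evidence.

### 5.2 Efficient Exploration Algorithms

Write $L=\log T$ and $\varepsilon=L^{-1/4}$. Algorithms 2 and 4 are defined for known, sufficiently large $T$. Algorithms 2 and 3 always use timeout $1$.

**Attaining the instance-dependent bound.** Algorithm 2 guesses the capacities and tests the guess in both directions. The upward test is free when the guess is right, because the extra play is served one slot later.

**Algorithm 2** `VerifyCap`

Let $n=\lceil L^2\rceil$. End each of steps 2–4 with one slot of zero loads, which empties all queues.

1. *Guess.* Run Algorithm 1 on each arm in turn, with the least power of two exceeding $\sqrt L$ as its parameter. Call the result $\hat{\mathbf m}$. If it is not a positive vector with sum at most $N$, replace it by $(1,\dots,1)$.
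2. *Level.* Play $\hat{\mathbf m}$ for $n$ slots. Let $\hat v_k$ be the larger of $c$ and the average reward of arm $k$.
3. *Upward test.* Skip this step if $\sum_k\hat m_k=N$. Otherwise, for each $k$ in turn, play $n$ pairs of loads $(\hat m_k+1,\hat m_k-1)$, holding the other arms at their guesses. Reject if, for some $k$, the first reward minus the second averages more than $c$.
4. *Downward test.* In parallel, give each arm with $\hat m_k\ge2$ a series of $r_k=\big\lceil\frac{2\sigma^2L}{(1-2\varepsilon)^2\hat v_k^2}\big\rceil$ probes $(\hat m_k,N)$. An arm not being probed receives $\hat m_k$. Reject if some arm's average tail exceeds $\varepsilon\hat v_k$.
5. *Commit.* If a test rejected, redo step 1 with $L^2$ in place of $\sqrt L$. Play $\hat{\mathbf m}$ in all remaining slots.

**Theorem 5.** *For $W\ge1$ and every instance, Algorithm 2 has $\mathrm{Reg}(T)\le C^*\log T+O(\log^{3/4}T)$. The implied constant depends on the instance.*

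**Remark.** One slot of waiting thus achieves the same optimal coefficient as unlimited waiting. The theorem includes the case $N=\sum_km_k$.

**A bound uniform in the capacities.** Algorithm 3 keeps a center $x_k$ and a width $\Delta_k$ for each arm. Its probes lengthen geometrically, so the precision improves geometrically at a constant expected cost per epoch.

**Algorithm 3** `ZoomCap`$(\ell,v)$

Set $\bar\ell=\min\{2\ell,N\}$, $r=\lceil80\sigma^2/v^2\rceil$, $\omega_j=\ell(9/10)^j$ and $n_j=\lceil2\ell/\omega_j\rceil$. Split the arms into three possibly empty groups of size at most $\max\{1,\lfloor K/2\rfloor\}$. Start with $x_k=\Delta_k=\ell$. In epoch $j=0,1,\dots$:

1. For each $i\in\{-8,\dots,8\}$ and each group, perform $r$ *runs*. In a run, every arm $k$ requests the loads of a probe of length $n_j$, whose rate is $y_{k,i}=x_k+i\Delta_k$ clipped to $[\ell,\bar\ell]$. In each slot, grant the group's requests first, and then the others while plays remain.
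2. Label $y_{k,i}$ *low* if it is below $\ell$, and *high* if it is above $\bar\ell$. Otherwise, average its tails over the $r$ runs in which $k$ had priority. Label it high if the average exceeds $v/2$, and low if not.
3. If some $y_{k,i}$ is low and $y_{k,i+1}$ is high, choose such an $i$ and set $(x_k,\Delta_k)\leftarrow(y_{k,i},\Delta_k/2)$. Otherwise double $\Delta_k$.
4. Set $\Delta_k\leftarrow\max\{\Delta_k,\omega_{j+1}\}$.

**Theorem 6.** *Let $W\ge1$ and $\bar\sigma=\max\{\sigma,v\}$. There is a universal constant $C$ such that, on every instance in $\mathcal C(\ell,v)$ and for every $T$, Algorithm 3 satisfies*

$$\mathrm{Reg}(T)\le C\,\frac{K\bar\sigma^2}{v}\log\Big(1+\frac{v^2T}{\bar\sigma^2}\Big).$$

**Remark.** The bound has no dependence on $\ell$ or $N$ and needs no spare plays. For $v\le\sigma$, it matches part 1 of Theorem 3 at every horizon, up to a universal factor.

**The exact minimax constant.** With unlimited waiting, one measurement suffices: build a long queue and detect when it runs out.

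**Algorithm 4** `DrainCap`$(\ell,v)$, run on all arms in parallel

1. Send $2\ell$ plays with infinite timeout in each of the first $n=\lceil\min\{T/\sqrt L,\ell L^2\}\rceil$ slots. If $\bar R$ is the average reward, set $\tilde v=\max\{v,\bar R-\varepsilon v\}$ and $H=\sigma^2\log(nT)/\tilde v$.
2. Send nothing, and track $S_t=\sum_{i=n+1}^t(\tilde v/2-R_i)$, with $S_n=0$. Stop at the first slot $\theta$ with $S_\theta-\min_{n\le t\le\theta}S_t\ge H$. Let $\hat\tau$ attain this minimum.
3. In the remaining slots, play the integer $\hat m$ nearest to $2\ell n/\hat\tau$.

**Theorem 7.** *Fix $K,v,\sigma$ and let $W=\infty$. Let $T\to\infty$ and $\ell=\ell_T\to\infty$, with $c=v/(4\ell)$ and $N\ge2K\ell$. The minimax regret on $\mathcal C(\ell,v)$ is*

$$(1+o(1))\,\frac{3K\sigma^2}{2v}\big(\log T+\log\min\{T,\ell\}\big),$$

*and Algorithm 4 attains it.*

**Remark.** The largest $C^*$ in this class is $3K\sigma^2/(2v)$. The first logarithm pays for verifying the capacities, and the second for locating them. When $\ell\ge T$, the minimax coefficient is exactly twice the largest instance-dependent one.

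## 6 A Worked Example

Let $\sigma=1$ and $c=0.005$. Compare the arms $(100,0.01)$ and $(99,1/99)$, which both have full-load reward $1$.

Without waiting, their mean rewards differ by at most $0.01$ at any load. Hence 100 slots give a KL divergence of at most $0.005$. The probe $(100,99)$ also takes 100 slots. Its tail has mean $0$ on the first arm and $1$ on the second, so it gives divergence $0.5$.

On the first arm, every consistent algorithm for model (1) has regret at least $(100-o(1))\log T$, by Theorem 4. With one slot of waiting, the optimal regret is $(1+o(1))\log T$.

## 7 Conclusion

The capacity-independent sample complexity of model (1) depends on dropping excess plays immediately. One slot of waiting lowers both the sample complexity and the instance-dependent regret. Longer waiting improves neither the order of the first nor the leading constant of the second.

Our results assume deterministic capacities and free waiting. For finite $W\ge1$, we have not determined the exact minimax constant, or its dependence on $v/\sigma$ when $v\gg\sigma$.

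## A Technical Proofs

We use two standard facts. First, an average of $r$ new rewards exceeds its mean by $x$ with probability at most $e^{-rx^2/(2\sigma^2)}$, and likewise for downward deviations. We apply this conditionally on the past.

Second, the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that for every event $B$,

$$\mathbb P(B)+\mathbb P'(B^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P'\|\mathbb P)}.\tag{5}$$

Call two Gaussian instances *twins* if they differ only in one arm $k$, which has capacities $m<m'$ and the same full-load reward $v_k$. Primes refer to the larger capacity. Both utilizations are deterministic functions of the actions so far. The chain rule therefore gives, for the laws of the $T$-slot history,

$$\mathrm{KL}(\mathbb P'\|\mathbb P)=\frac{v_k^2}{2\sigma^2}\,\mathbb E'\sum_{t\le T}(u_t-u'_t)^2.\tag{6}$$

### A.1 Sample Complexity Proofs

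**Proof of Lemma 1.** Replace each $d_t$ by $\min\{d_t,T-t\}$. By induction in (3), this replaces $p_t$ by $\min\{p_t,(T-t+1)m\}$, so it does not change $s_1,\dots,s_T$. We may thus assume that both queues are empty after slot $T$.

Put $w_t=p_t/m$ and $z_t=q_t/m$. Then

$$w_t=\max\{z_{t-1},\min\{z_{t-1}+a_t/m,\ d_t+1\}\},\qquad u_t=\min\{w_t,1\},\qquad z_t=(w_t-1)_+.$$

These quantities are nondecreasing in $z_{t-1}$ and in $1/m$. Induction gives $z_t\ge z'_t$ and $u_t\ge u_t'$.

Let $\alpha_t=p'_t-q'_{t-1}$ be the number of plays admitted by the larger arm. We claim that

$$w_t-w_t'\le z_{t-1}-z'_{t-1}+\alpha_t\Big(\frac1m-\frac1{m'}\Big).$$

If $\alpha_t=a_t$, this follows from $w_t\le z_{t-1}+a_t/m$. If $\alpha_t<a_t$, then $w'_t=\max\{z'_{t-1},d_t+1\}$ and $w_t\le\max\{z_{t-1},d_t+1\}$. Hence $w_t-w'_t\le z_{t-1}-z'_{t-1}$, and the claim holds again.

Now substitute $w_t-w'_t=(u_t-u_t')+(z_t-z'_t)$ and sum over $t$. The $z$ terms telescope. Every admitted play is served by slot $T$, so $\sum_t\alpha_t\le m'T$. This proves the bound on the sum.

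With zero timeouts, $u_t-u'_t=\min\{a_t/m,1\}-\min\{a_t/m',1\}\le1-m/m'$. ∎

**Proof of Theorem 1.** The two arms are twins with full-load reward $m\mu$. By Lemma 1, the differences $u_t-u'_t$ lie in $[0,1]$ and sum to at most $T/m$. Their squares therefore sum to at most $(T/m)\min\{1,T/m\}$.

By (6), the divergence is at most $\mu^2T\min\{T,m\}/(2\sigma^2)$. Apply (5) to the event that the output is $m+1$. ∎

**Proof of Lemma 2.** With timeout $1$, (3) becomes $q_t=\min\{m,(q_{t-1}+a_t-m)_+\}$. In particular, one zero load serves the whole backlog.

Each of the first $n$ loads is $\lfloor x\rfloor$ or $\lceil x\rceil$, and they sum to $\lfloor nx\rfloor$. Since $m$ is an integer, they are either all at most $m$ or all at least $m$. Thus

$$q_n=\min\{m,(\lfloor nx\rfloor-nm)_+\},\qquad\sum_{t\le n}|a_t-m|=|\lfloor nx\rfloor-nm|.$$

Together with $s_1=\min\{a_1,m\}$, this gives all the claims. ∎

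**Proof of Theorem 2.** Steps 1–3 use at most $2n+4n+2n$ slots. Writing $\Delta=2^j\le b$, step 4 uses at most

$$\sum_j\frac nb\,j\,(b2^{-j}+1)\le2n\sum_{j\ge1}j2^{-j}=4n.$$

Let $h=\min\{n,m\}$ and $\eta=1/100$. Call an average *accurate* if it is within $\eta\mu h$ of its conditional mean. We first show that accurate averages give the right output.

*Step 2.* Let $x^*$ be the largest power of two not exceeding $h$. The loop stops by $x^*$. Indeed, if $h=n$, then $x^*=n$. Otherwise $h=m$, and

$$y_{x^*}\ge(\tfrac12-\eta)\mu m\ge\tfrac14(1+\eta)\mu m\ge\hat v/4.$$

If the loop stops because $2b>\min\{n,N\}$, then $b>h/2$. If it stops because $y_b\ge\hat v/4$, then $b+\eta h\ge(m-\eta h)/4$. In both cases

$$h/5\le b\le h,\qquad|\hat\mu/\mu-1|\le5\eta.$$

*Step 3.* We have $\hat v/\hat\mu\in[2m/3,2m]$, so $m/3\le x\le m$. Thus $\hat m=x(m+e_1)/(x+e_2)$ with $|e_1|,|e_2|\le\eta h$. It follows that

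$$|\hat m-m|=\frac{|xe_1-me_2|}{x+e_2}\le\frac{4\eta h}{1-3\eta}<\frac b2.$$

*Step 4.* Suppose that $|\hat m-m|<\Delta/2$ at the start of an iteration. Then $0\le x-m<\Delta$. Since $b\le m$, the tail has mean $\mu b(x-m)/\Delta$. For some $|e|\le\eta h$, the new estimate satisfies

$$|\hat m-m|=\Big|(x-m)\Big(1-\frac\mu{\hat\mu}\Big)-\frac{\mu e\Delta}{\hat\mu b}\Big|\le\frac{10\eta\Delta}{1-5\eta}<\frac\Delta4.$$

By induction, the final error is below $1/2$.

It remains to bound the probability of a first inaccurate average. Put $\lambda=\eta^2\mu^2nh/(2\sigma^2)$. An average of $r$ readings is inaccurate with probability at most $2e^{-\lambda rh/n}$.

Steps 1 and 3 each contribute at most $2e^{-\lambda}$. Up to the first failure, step 2 uses only powers of two $x\le h$, and each contributes at most $2e^{-\lambda h/x}$. In step 4 we have $b\le h$, so the iteration $\Delta=2^j$ contributes at most $2e^{-\lambda j}$. The total is at most

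$$4e^{-\lambda}+4\sum_{j\ge1}e^{-\lambda j}\le12e^{-\lambda}$$

when $e^{-\lambda}\le1/2$. Otherwise the claimed bound is trivial. ∎

### A.2 Regret Lower Bound Proofs

Let $A_k=\sum_{t\le T}a_{k,t}$. Define the slot loss $\rho_{k,t}=\mu_k(m_k-s_{k,t})+c(a_{k,t}-m_k)$, so that $\mathrm{Reg}_k=\mathbb E\sum_t\rho_{k,t}$.

**Lemma 3.** *For every algorithm,*

$$\rho_{k,t}\le\mu_k|a_{k,t}-m_k|,\tag{7}$$

$$\mathrm{Reg}_k\ge\min\{c,\mu_k-c\}\,\mathbb E|A_k-m_kT|.\tag{8}$$

*For twins, with $\gamma=1$ in general and $\gamma=1-m/m'$ when $W=0$,*

$$\mathrm{Reg}'_k\ge\frac{2\sigma^2(v_k-cm')}{\gamma v_k^2}\,\mathrm{KL}(\mathbb P'\|\mathbb P).\tag{9}$$

**Proof.** Inequality (7) follows from $s_{k,t}\ge\min\{a_{k,t},m_k\}$ and $0<c<\mu_k$. For (8), note that $A_k-m_kT$ is the difference of the two nonnegative sums in (4).

For (9), Lemma 1 gives $(u_t-u'_t)^2\le\gamma(1-u_t')$. By (4), $\mathrm{Reg}'_k\ge(v_k-cm')\,\mathbb E'\sum_t(1-u'_t)$. Combine these with (6). ∎

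**Proof of Theorem 3.** Choose an integer $D\in[1,\ell]$, with $D=\ell$ unless $W=0$. Put $g=vD/\ell=4cD$. Consider the $2^K$ instances with $m_k\in\{\ell,\ell+D\}$ and $v_k=v$. They satisfy $\mu_k\ge2c$ and $v-cm_k\ge v/2$.

Fix $k$ and the capacities of the other arms. For the resulting twins, let $S=\mathrm{Reg}_k+\mathrm{Reg}'_k$. Since $\gamma\le D/\ell$, (9) gives $\mathrm{KL}(\mathbb P'\|\mathbb P)\le gS/\sigma^2$. Apply (8) and (5) with $B=\{A_k\ge(\ell+D/2)T\}$:

$$S\ge\frac{cDT}2\big(\mathbb P(B)+\mathbb P'(B^c)\big)\ge\frac{gT}{16}e^{-gS/\sigma^2}.$$

With $z=gS/\sigma^2$, we get $e^{2z}\ge1+ze^z\ge1+g^2T/(16\sigma^2)$. Average over the other capacities and sum over $k$. The average regret over the $2^K$ instances is at least

$$\frac{K\sigma^2}{4g}\log\Big(1+\frac{g^2T}{16\sigma^2}\Big).$$

Taking $D=\ell$ proves part 1. For part 2, the assumptions give $1\le\ell\sigma/(v\sqrt T)\le\ell$. Let $D$ be the ceiling of this quantity. Then $\sigma/\sqrt T\le g\le2\sigma/\sqrt T$, and the claim follows from $\frac18\log\frac{17}{16}>\frac1{140}$. ∎

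**Proof of Theorem 4.** Fix $k$ with $m_k\ge2$, and let $\mathbb P'$ be the law under the given instance. Its twin with capacity $m_k-1$ is a valid instance, because the total capacity decreases and the per-unit mean increases.

Let $B=\{A_k\ge(m_k-\frac12)T\}$. By (8) and consistency, $\mathbb P(B)+\mathbb P'(B^c)=o(T^{p-1})$ for every $p>0$. Hence (5) gives $\mathrm{KL}(\mathbb P'\|\mathbb P)\ge(1-o(1))\log T$. By (9), the regret of arm $k$ in the given instance is at least

$$(1-o(1))\frac{2\sigma^2(\mu_k-c)}{\gamma m_k\mu_k^2}\log T.$$

Here $\gamma=1$ in general, and $\gamma=1/m_k$ if $W=0$. Every $\mathrm{Reg}_k$ is nonnegative, so we may sum over these arms. ∎

### A.3 Regret Upper Bound Proofs

**Proof of Theorem 5.** Constants here may depend on the instance. Since $\hat v_k\ge c$, we have $r_k=O(L)$, so the algorithm always commits within $O(L^2)$ slots. By Theorem 2, the first guess is wrong with probability $e^{-\Omega(\sqrt L)}$. A second guess is wrong with probability $o(1/T)$.

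The rewards in step 2 have mean $\bar v_k=\mu_k\min\{\hat m_k,m_k\}>c$. Let $G$ be the event that $|\hat v_k-\bar v_k|\le\varepsilon\bar v_k$ for all $k$. Since $n\varepsilon^2\ge L^{3/2}$, we have $\mathbb P(G^c)=o(1/T)$. Condition on the first guess and distinguish three cases.

*Some $\hat m_k>m_k$.* Then $\hat m_k\ge2$ and $\bar v_k=v_k$. Since $N\ge m_k$, the tails in step 4 have mean $v_k$. On $G$, we have $v_k-\varepsilon\hat v_k\ge(1-2\varepsilon)\hat v_k$. By the choice of $r_k$, the test then passes with probability at most $e^{-L}=1/T$.

*No guess is too large, and some $\hat m_k<m_k$.* Then $\sum_j\hat m_j<N$, so step 3 is run. The differences for arm $k$ have mean $2\mu_k>2c$. The test passes with probability at most $e^{-nc^2/(4\sigma^2)}=o(1/T)$.

*The guess is right.* In step 3, each pair serves $m_k$ plays in both slots. The differences have mean zero, and the two losses, $c$ and $-c$, cancel. The tails in step 4 also have mean zero. A rejection has probability at most $Ke^{-nc^2/(4\sigma^2)}+Ke^{-\varepsilon^2L}=e^{-\Omega(\sqrt L)}$.

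The committed vector is therefore wrong with probability $O(1/T)$. By (7), the expected loss after commitment is $O(1)$.

With probability $1-e^{-\Omega(\sqrt L)}$, the first guess is right, $G$ holds, and no test rejects. The complementary event contributes $O(L^2)e^{-\Omega(\sqrt L)}=o(1)$ to the expected loss before commitment. On the event itself, net loss comes only from step 1, the separating slots and the zero load of each probe in step 4. It is at most

$$O(\sqrt L)+\sum_{k:m_k\ge2}r_k(\mu_k-c)m_k,\qquad\text{where }r_k\le(1+O(\varepsilon))\frac{2\sigma^2L}{m_k^2\mu_k^2}+1.$$

This is at most $C^*L+O(L^{3/4})$. ∎

**Proof of Theorem 6.** Each request is at most $\bar\ell$. A group therefore requests at most $\max\{\bar\ell,K\ell\}\le N$ plays, and its requests are granted in full. All queues are empty after each run, so Lemma 2 applies to every arm with priority.

*Labels.* Fix an arm and omit its index. Call the label of $y$ *wrong* if it is high while $y\le m$, or low while $y\ge m+\Delta$. Labels outside $[\ell,\bar\ell]$ are never wrong.

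In epoch $j$ we have $\Delta\ge\omega_j$, so $n_j\Delta\ge2\ell\ge m$. For $y\in[\ell,\bar\ell]$, the tail has mean $0$ if $y\le m$, and mean $v_k\ge v$ if $y\ge m+\Delta$. Each label is thus wrong with conditional probability at most $e^{-rv^2/(8\sigma^2)}\le e^{-10}$.

*Potential.* Put $\xi=|x-m|$ and

$$\Phi=\Delta+\frac{\xi^2}{8\Delta}.$$

Let $\Phi^+$ be its value after step 3. Suppose first that no label is wrong.

- If the center moves to $y_i$, then $y_i<m+\Delta$ and $y_i+\Delta>m$. Hence $\Phi^+\le\Delta/2+\Delta/4\le\frac34\Phi$.
- If the width doubles, then $y_{-8}$ is high or $y_8$ is low, so $\xi>7\Delta$. Hence $\Phi^+=2\Delta+\xi^2/(16\Delta)\le\frac34\Phi$, since this inequality is equivalent to $\xi^2\ge40\Delta^2$.

For arbitrary labels,

$$\Phi^+\le\max\Big\{2\Phi,\ \frac\Delta2+\frac{(\xi+8\Delta)^2}{4\Delta}\Big\}\le33\Phi.$$

Step 4 adds at most $\omega_{j+1}$. Since $33\cdot17e^{-10}<1/20$, the potentials at the starts of the epochs satisfy

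$$\mathbb E\Phi_{j+1}\le\tfrac45\,\mathbb E\Phi_j+\omega_{j+1}.$$

As $\Phi_0\le9\ell/8$, induction gives $\mathbb E\Phi_j\le9\omega_j$.

*Cost of a run.* Since $\xi\le\sqrt2\,\Phi$, every requested rate is within $\xi+8\Delta\le10\Phi_j$ of $m$. Also $n_j\omega_j\le3\ell$. By Lemma 2, the requested loads $\tilde a_{k,t}$ in one run satisfy

$$\mathbb E\sum_t|\tilde a_{k,t}-m_k|\le90n_j\omega_j+3\ell\le273\ell.$$

Because $N\ge\sum_km_k$, the number of plays refused in a slot is at most $\sum_k|\tilde a_{k,t}-m_k|$. Hence $\sum_k|a_{k,t}-m_k|\le2\sum_k|\tilde a_{k,t}-m_k|$. By (7) and $\mu_k\le2v/\ell$, a run, or any initial part of it, has expected loss at most $1092Kv$.

*Number of runs.* The schedule is deterministic. Epoch $j$ has $51r$ runs, each longer than $(10/9)^j$ slots. If $T\le51r$, at most $T$ runs begin. Otherwise $O(\log(1+T/r))$ epochs begin. In both cases $O(r\log(1+T/r))$ runs begin by slot $T$. The function $r\log(1+T/r)$ increases in $r$, and $r\le81\bar\sigma^2/v^2$. The theorem follows. ∎

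### A.4 Proof of the Exact Minimax Constant

**Proof of Theorem 7.** Constants may depend on $K,v,\sigma$, but not on $\ell$, $T$ or the instance.

*Upper bound.* Loads never exceed $2\ell$, so the algorithm is feasible. By (7), each arm loses at most $4v$ per slot. Events of probability $O(1/T)$ therefore contribute $O(1)$. For large $T$ we have $L^2\le n\le T/4$.

Fix an arm $k$ of capacity $m$. Its first $n$ rewards have mean $v_k$. With probability $1-o(1/T)$, we thus have $(1-2\varepsilon)v_k\le\tilde v\le v_k$. Condition on such a value of $\tilde v$.

Let $\tau=2\ell n/m\in[n,2n]$. For the analysis, extend $S_t$ to all $t\ge n$ as if the load stayed zero. Its increments are independent. They have mean at most $-\tilde v/2$ for $t\le\lfloor\tau\rfloor$, and mean $\tilde v/2$ for $t>\lceil\tau\rceil$.

First consider an early stop. For each $i\ge n$, the process $\exp(\tilde v(S_t-S_i)/\sigma^2)$ is a nonnegative supermartingale on $i\le t\le\lfloor\tau\rfloor$. The maximal inequality and a union bound over $i$ give

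$$\mathbb P(\theta\le\lfloor\tau\rfloor)\le ne^{-\tilde vH/\sigma^2}=1/T.$$

Next consider the delay. For integers $j\ge2H/\tilde v$,

$$\mathbb P(\theta>\lceil\tau\rceil+j)\le\mathbb P\big(S_{\lceil\tau\rceil+j}-S_{\lceil\tau\rceil}<H\big)\le\exp\Big(-\frac{(j\tilde v/2-H)^2}{2j\sigma^2}\Big).$$

Since $H=O(L)$, summation gives $\mathbb E(\theta-\tau)_+\le2H/\tilde v+O(\sqrt L)$. Without an early stop, all $2\ell n$ plays are served, and the loss up to slot $\min\{\theta,T\}$ is $(v_k-cm)(\min\{\theta,T\}-\tau)$. Its expected contribution is at most

$$(1+o(1))\frac{2\sigma^2(v_k-v/4)}{v_k^2}\log(nT)\le(1+o(1))\frac{3\sigma^2}{2v}\log(nT),$$

because $(x-v/4)/x^2$ decreases for $x\ge v$.

Finally consider the loss after commitment. Let $Z=|\hat\tau-\tau|\,\mathbb 1\{\theta>\lfloor\tau\rfloor\}$. Without an early stop, $S_{\hat\tau}\le\min\{S_{\lfloor\tau\rfloor},S_{\lceil\tau\rceil}\}$. Each of the events $S_{\lfloor\tau\rfloor-j}\le S_{\lfloor\tau\rfloor}$ and $S_{\lceil\tau\rceil+j}\le S_{\lceil\tau\rceil}$ has probability at most $e^{-jv^2/(8\sigma^2)}$. So $Z$ has a uniformly exponential tail.

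Without an early stop we also have $|2\ell n/\hat\tau-m|\le mZ/n$. Rounding removes an error below $1/2$ and at most doubles any other error. By (7), the loss after commitment is at most

$$\frac{4vT}n\,Z\,\mathbb 1\Big\{Z\ge\frac n{4\ell}\Big\}.$$

Its expectation is $O(\sqrt L)$ if $n\ge T/\sqrt L$, and $o(1)$ if $n\ge\ell L^2$. One of these conditions always holds. Summing over the arms and using $\log n=\log\min\{T,\ell\}+O(\log L)$ proves the upper bound.

*Lower bound.* By the upper bound, it suffices to consider algorithms with worst-case regret $O(L)$. Fix $\beta\in(0,1/2)$, on which constants may now depend. Let $D=\lceil\ell L^2/T\rceil$, and let $\mathcal M$ be the set of multiples of $D$ in $[(1+\beta)\ell,(1+2\beta)\ell]$. Since $\ell/D\ge\frac12\min\{\ell,T/L^2\}\to\infty$,

$$\log|\mathcal M|\ge\log\min\{T,\ell\}-O(\log L).$$

Give every arm full-load reward $v$. Fix $k$, and fix the other capacities in $\mathcal M$. Write $\mathbb P_m$ for the law when arm $k$ has capacity $m$. The events

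$$B_m=\{|A_k-mT|<DT/2\},\qquad m\in\mathcal M,$$

are disjoint. On their union, $A_k-\ell T\ge\beta\ell T/2$ for large $T$. All these instances have $\mu_k\ge2c$. By (8) and Markov's inequality,

$$\mathbb P_m(B_m^c)=O\Big(\frac{L}{cDT}\Big)=O\Big(\frac1L\Big),\qquad\sum_{m\in\mathcal M}\mathbb P_\ell(B_m)=O\Big(\frac L{c\ell T}\Big)=O\Big(\frac LT\Big).$$

Data processing for the indicator of $B_m$ gives

$$\mathrm{KL}(\mathbb P_m\|\mathbb P_\ell)\ge\mathbb P_m(B_m)\log\frac1{\mathbb P_\ell(B_m)}-\log2.$$

By convexity of $-\log$,

$$\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\mathrm{KL}(\mathbb P_m\|\mathbb P_\ell)\ge(1-o(1))\big(\log T+\log\min\{T,\ell\}\big).$$

The instances with capacities $\ell$ and $m$ are twins. By (9), the regret of arm $k$ under $\mathbb P_m$ is at least $\frac{2\sigma^2}{v}\big(\frac34-\frac\beta2\big)\mathrm{KL}(\mathbb P_m\|\mathbb P_\ell)$. Average over $\mathcal M^K$, sum over $k$, and let $\beta\downarrow0$. ∎
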